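# A Least-Squares Proof of the Hadjiyiannis–Goulart–Kuhn Bounds for Affine Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit finite-horizon output feedback control of a linear system with an expected convex quadratic cost and almost sure linear constraints. Hadjiyiannis, Goulart and Kuhn showed that two explicit conic programs bracket the optimal cost over all causal policies, provided that the noise has conically described support, a nonsingular second-order moment matrix, and linear conditional expectations given the purified observations. We give a short, self-contained proof of this theorem, for the same programs and with no additional hypothesis. Each input of a feasible policy is fitted by least squares to the purified observations available at the time. The residual is orthogonal to the entire noise process, and so the fit is feasible in the lower-bounding program and costs no more than the policy. The proof uses no dual policies, strong duality, variational calculus or approximation of measures.

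**Key words.** Stochastic Optimal Control, Affine Control Policies, Least Squares

## 1 Introduction

Our subject is the cost of restricting a constrained linear system to affine feedback. The restriction is popular because, in suitable coordinates, a good affine policy can be found by convex optimization [1, 2, 6]. To judge such a policy, one needs a lower bound on the cost of every causal policy, including the nonlinear ones.

Kuhn, Wiesemann and Georghiou [9] obtained bounds of this kind for linear stochastic programs by imposing linear decision rules on a dual problem. Hadjiyiannis, Goulart and Kuhn [7] carried the method over to output feedback with quadratic cost. Their central result, [7, Theorem 5.1], places the optimal cost between the values of two conic programs. Related bounds have since been found for quadratic stochastic programs [13], infinite horizons [14] and decentralized control [11]. The derivations in [11, 13] again pass through a restricted dual problem.

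The proof of the lower bound in [7] has four stages. It dualizes the constraints and restricts the multipliers. It constructs a causal gain that matches certain moments of a given policy. It then solves an infinite-dimensional quadratic problem by a Lagrangian argument, and finally describes a moment cone by approximating measures.

In this paper we replace these stages by one orthogonality relation, equation (4.2) below. We assume that the noise obeys the given conic constraints and has a nonsingular second-order moment matrix (**A0**). For the lower bound we also assume, as [7] does, that certain conditional expectations are linear (**A1**). The tools are projection onto a finite-dimensional subspace, iterated conditional expectation and the convexity of a norm.

The ingredients have precedents. Our gains solve the same normal equations as those in the proof of [7, Lemma 4.4], which also uses iterated conditioning. Relation (4.2) is a vector form of a known fact in statistics: under a linear conditional mean condition, linear regression recovers the direction of an index despite a nonlinear link. See Brillinger [4] and Li and Duan [5, 10]. Projection arguments for the optimality of affine rules in unconstrained Gaussian problems go back at least to Radner [12]. Our contribution is to organize the proof around the regression *residual*, which settles moment matching and the comparison of costs together.

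Section 2 sets up the problem. Sections 3 and 4 prove the upper and lower bounds. Section 5 states the theorem and compares the two proofs. Section 6 gives two examples, which the proof does not use, and Section 7 concludes. The appendix contains the matrix definitions and one short induction. Numbered results of [7] refer to its preprint of November 1, 2010.

**Notation.** Random vectors are set in boldface, and $\mathcal L^2_n$ is the space of square-integrable ones with values in $\mathbb R^n$. Relations between random vectors hold almost surely, and all σ-algebras contain the null sets. We write $\boldsymbol z^t:=(\boldsymbol z_0,\dots,\boldsymbol z_t)$ and $e_0:=(1,0,\dots,0)$. For $p\in[1,\infty]$, let $\mathcal K_p:=\{(\tau,z):\|z\|_p\le\tau\}$, with dual cone $\mathcal K_p^*:=\{\lambda:\lambda^\top v\ge0\text{ for all }v\in\mathcal K_p\}$. The relation $Z\succeq_{\mathcal K}0$ means that every column of $Z$ lies in $\mathcal K$. A star on a problem denotes its optimal value, which is $+\infty$ if the problem is infeasible.

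## 2 Problem Statement and Assumptions

The system has a known initial state $x_1$ and obeys

$$
\boldsymbol x_{t+1}=A_t\boldsymbol x_t+B_t\boldsymbol u_t+C_t\boldsymbol\xi_t,\qquad
\boldsymbol y_t=D_t\boldsymbol x_t+E_t\boldsymbol\xi_t,\qquad t=1,\dots,T-1. \tag{2.1}
$$

Put $\boldsymbol\xi_0=\boldsymbol y_0=1$, so that affine functions can be written as linear ones. Stack the states, inputs, noise terms and observations as $\boldsymbol x=(\boldsymbol x_1,\dots,\boldsymbol x_T)$, $\boldsymbol u=(\boldsymbol u_1,\dots,\boldsymbol u_{T-1})$, $\boldsymbol\xi=\boldsymbol\xi^{T-1}$ and $\boldsymbol y=\boldsymbol y^{T-1}$, of dimensions $N_x,N_u,N_\xi,N_y$. With the matrices defined in the appendix,

$$
\boldsymbol x=B\boldsymbol u+C\boldsymbol\xi,\qquad \boldsymbol y=D\boldsymbol x+E\boldsymbol\xi. \tag{2.2}
$$

A policy $\boldsymbol u\in\mathcal L^2_{N_u}$ is *causal* if each $\boldsymbol u_t$ is $\sigma(\boldsymbol y^t)$-measurable, where $\boldsymbol y$ is the observation process that $\boldsymbol u$ produces. Let $\mathcal N$ be the set of causal policies. Given symmetric positive semidefinite matrices $J_u$ and $J_x$, the control problem is

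$$
\begin{array}{ll}
\inf & c(\boldsymbol u):=\mathbb E\big[\boldsymbol u^\top J_u\boldsymbol u+\boldsymbol x^\top J_x\boldsymbol x\big]\\
\text{s.t.} & \boldsymbol u\in\mathcal N,\quad \boldsymbol s\in\mathcal L^2_{N_s},\quad \boldsymbol x=B\boldsymbol u+C\boldsymbol\xi,\\
& F_u\boldsymbol u+F_x\boldsymbol x+F_s\boldsymbol s=h,\quad \boldsymbol s\ge0.
\end{array}\tag{$\mathcal P$}
$$

To eliminate the state, set

$$
J:=J_u+B^\top J_xB,\qquad F:=F_u+F_xB,\qquad F_\xi:=F_xC-he_0^\top .
$$

Then $J$ is positive semidefinite, and the cost and the equality constraint become

$$
c(\boldsymbol u)=\mathbb E\big[\boldsymbol u^\top J\boldsymbol u+2\boldsymbol u^\top B^\top J_xC\boldsymbol\xi+\boldsymbol\xi^\top C^\top J_xC\boldsymbol\xi\big], \tag{2.3}
$$

$$
F\boldsymbol u+F_s\boldsymbol s+F_\xi\boldsymbol\xi=0. \tag{2.4}
$$

Fix $p\in[1,\infty]$ and matrices $W_1,\dots,W_l\in\mathbb R^{N_\xi\times N_\xi}$.

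**A0 (Support and Moments).** *The noise $\boldsymbol\xi$ is square-integrable, $W_i\boldsymbol\xi\in\mathcal K_p$ for $i=1,\dots,l$, and $M:=\mathbb E[\boldsymbol\xi\boldsymbol\xi^\top]$ is nonsingular.*

**Remark 1.** In [7], the support of $\boldsymbol\xi$ equals $\{\xi:e_0^\top\xi=1,\ W_i\xi\in\mathcal K_p\text{ for all }i\}$, is compact, and spans $\mathbb R^{N_\xi}$. This implies **A0**, since $v^\top Mv=0$ would confine the support to $v^\perp$. The rank condition on $F_s$ in [7] will not be needed.

### 2.1 Information Available to the Controller

The *purified observations* [1] are $\boldsymbol\eta=(\boldsymbol\eta_0,\dots,\boldsymbol\eta_{T-1}):=G\boldsymbol\xi$, where $G:=DC+E$. They do not depend on the policy, and (2.2) gives $\boldsymbol y=DB\boldsymbol u+\boldsymbol\eta$. The next fact is standard; see [7, Proposition 2.1] and [8]. We prove it in the appendix.

**Proposition 2.1.** *A policy $\boldsymbol u\in\mathcal L^2_{N_u}$ is causal if and only if each $\boldsymbol u_t$ is $\sigma(\boldsymbol\eta^t)$-measurable.*

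The lower bound requires the following hypothesis from [7].

**A1 (Linear Conditional Expectations).** *There are matrices $L$ and $H_t$ such that $\mathbb E[\boldsymbol\xi\mid\boldsymbol\eta]=L\boldsymbol\eta$ and $\mathbb E[\boldsymbol\eta\mid\boldsymbol\eta^t]=H_t\boldsymbol\eta^t$ for $t=1,\dots,T-1$.*

Conditioning the first identity on $\boldsymbol\eta^t$ gives the only form in which we use it:

$$
\mathbb E[\boldsymbol\xi\mid\boldsymbol\eta^t]=LH_t\boldsymbol\eta^t. \tag{2.5}
$$

## 3 Upper Approximation of $\mathcal P$ by Affine Policies

Let $\mathcal U$ be the space of matrices $Q\in\mathbb R^{N_u\times N_y}$ whose $t$-th block row has the form $(Q_t\ \ 0)$, with $Q_t$ acting on $\boldsymbol\eta^t$. Thus $(Q\boldsymbol\eta)_t=Q_t\boldsymbol\eta^t$. By (2.3), the affine policy $Q\boldsymbol\eta=QG\boldsymbol\xi$ has cost

$$
f(Q):=c(Q\boldsymbol\eta)=\operatorname{tr}\big(G^\top Q^\top JQGM+2C^\top J_xBQGM+C^\top J_xCM\big).
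$$

The upper-bounding program of [7] is

$$
\begin{array}{ll}
\inf & f(Q)\\
\text{s.t.} & Q\in\mathcal U,\quad S\in\mathbb R^{N_s\times N_\xi},\quad \Lambda_i\in\mathbb R^{N_\xi\times N_s},\quad \mu\in\mathbb R^{N_s},\\
& FQG+F_sS+F_\xi=0,\\
& S=\mu e_0^\top+\sum_{i=1}^l\Lambda_i^\top W_i,\\
& \mu\ge0,\quad \Lambda_i\succeq_{\mathcal K_p^*}0,\quad i=1,\dots,l.
\end{array}\tag{$\tilde{\mathcal P}_u$}
$$

**Proposition 3.1.** *Assume **A0**. If $(Q,S,\Lambda_1,\dots,\Lambda_l,\mu)$ is feasible in $\tilde{\mathcal P}_u$, then $(\boldsymbol u,\boldsymbol s):=(Q\boldsymbol\eta,S\boldsymbol\xi)$ is feasible in $\mathcal P$ and has cost $f(Q)$.*

This is the elementary direction of the usual robust counterpart construction [3].

### Proof of Proposition 3.1

Both $\boldsymbol u$ and $\boldsymbol s$ are square-integrable, and $\boldsymbol u$ is causal by Proposition 2.1. Multiplying $FQG+F_sS+F_\xi=0$ by $\boldsymbol\xi$ gives (2.4). Moreover,

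$$
\boldsymbol s=\mu+\sum_{i=1}^l\Lambda_i^\top W_i\boldsymbol\xi\ge0,
$$

because $W_i\boldsymbol\xi\in\mathcal K_p$ and the columns of $\Lambda_i$ lie in $\mathcal K_p^*$. The cost is $f(Q)$ by definition. □

## 4 Lower Approximation of $\mathcal P$ by Least Squares

The lower-bounding program of [7] is

$$
\begin{array}{ll}
\inf & f(Q)\\
\text{s.t.} & Q\in\mathcal U,\quad S\in\mathbb R^{N_s\times N_\xi},\\
& FQG+F_sS+F_\xi=0,\\
& e_0^\top MS^\top\ge0,\quad W_iMS^\top\succeq_{\mathcal K_p}0,\quad i=1,\dots,l.
\end{array}\tag{$\tilde{\mathcal P}_\ell$}
$$

**Proposition 4.1.** *Assume **A0** and **A1**. For every $(\boldsymbol u,\boldsymbol s)$ feasible in $\mathcal P$, there is a pair $(Q,S)$ feasible in $\tilde{\mathcal P}_\ell$ such that, with $\boldsymbol r:=\boldsymbol u-Q\boldsymbol\eta$,*

$$
c(\boldsymbol u)=f(Q)+\mathbb E[\boldsymbol r^\top J\boldsymbol r]\ \ge\ f(Q). \tag{4.1}
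$$

**Remark 2.** The proof uses (2.4) only after multiplying it by $\boldsymbol\xi^\top$ and taking expectations. It therefore applies unchanged to the intermediate relaxation called $\mathcal P_\ell$ in [7], and also gives the bound of [7, Proposition 4.2].

### Proof of Proposition 4.1

*The fit.* Project each component of $\boldsymbol u_t$ orthogonally, in $\mathcal L^2_1$, onto the finite-dimensional span of the components of $\boldsymbol\eta^t$. Whether or not these components are linearly independent, this gives a matrix $Q_t$ with

$$
\boldsymbol u_t=Q_t\boldsymbol\eta^t+\boldsymbol r_t,\qquad \mathbb E\big[\boldsymbol r_t(\boldsymbol\eta^t)^\top\big]=0.
$$

The blocks $Q_t$ define a matrix $Q\in\mathcal U$, and $\boldsymbol u=QG\boldsymbol\xi+\boldsymbol r$. By Proposition 2.1, $\boldsymbol r_t$ is $\sigma(\boldsymbol\eta^t)$-measurable. Hence (2.5) gives

$$
\mathbb E\big[\boldsymbol r_t\boldsymbol\xi^\top\big]
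=\mathbb E\big[\boldsymbol r_t\,\mathbb E[\boldsymbol\xi\mid\boldsymbol\eta^t]^\top\big]
=\mathbb E\big[\boldsymbol r_t(\boldsymbol\eta^t)^\top\big](LH_t)^\top=0. \tag{4.2}
$$

*Feasibility.* Put $S:=\mathbb E[\boldsymbol s\boldsymbol\xi^\top]M^{-1}$. Multiply (2.4) on the right by $\boldsymbol\xi^\top M^{-1}$ and take expectations. By (4.2), the result is

$$
FQG+F_sS+F_\xi=0.
$$

The $j$-th column of $MS^\top$ is $\mathbb E[\boldsymbol s_j\boldsymbol\xi]$, where $\boldsymbol s_j\ge0$ is the $j$-th slack. Its first entry is $\mathbb E[\boldsymbol s_j]\ge0$. Its image under $W_i$ is the mean of the integrable $\mathcal K_p$-valued vector $\boldsymbol s_jW_i\boldsymbol\xi$. This mean lies in $\mathcal K_p$, since $\|\mathbb E\boldsymbol z\|_p\le\mathbb E\|\boldsymbol z\|_p$ for any integrable $\boldsymbol z$. Thus $(Q,S)$ is feasible in $\tilde{\mathcal P}_\ell$.

*Cost.* Substituting $\boldsymbol u=QG\boldsymbol\xi+\boldsymbol r$ in (2.3) gives

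$$
c(\boldsymbol u)=f(Q)+2\,\mathbb E\big[\boldsymbol r^\top(JQG+B^\top J_xC)\boldsymbol\xi\big]+\mathbb E[\boldsymbol r^\top J\boldsymbol r].
$$

The middle term vanishes by (4.2), and the last is nonnegative because $J$ is positive semidefinite. □

## 5 The Main Theorem and Geometric Consequences

**Theorem 5.1** (Hadjiyiannis, Goulart and Kuhn [7, Theorem 5.1]). *Under **A0** and **A1**, for every initial state $x_1$,*

$$
\tilde{\mathcal P}_\ell^*(x_1)\ \le\ \mathcal P^*(x_1)\ \le\ \tilde{\mathcal P}_u^*(x_1).
$$

*The second inequality requires only **A0**.*

*Proof.* Proposition 3.1 maps each feasible point of $\tilde{\mathcal P}_u$ to a feasible point of $\mathcal P$ of equal cost. Proposition 4.1 maps each feasible point of $\mathcal P$ to a feasible point of $\tilde{\mathcal P}_\ell$ of no greater cost. Take infima. This requires neither feasibility nor attainment in any of the three problems. □

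The same two maps give the companion results [7, Proposition 5.2 and Corollary 5.3], which are parts (i) and (ii) below. Part (iii) shows that the gap also limits how far a good policy can be from an affine one.

**Corollary 5.2.** *Assume **A0** and **A1**.*

*(i) Every pair $(Q,S)$ that is part of a feasible point of $\tilde{\mathcal P}_u$ is feasible in $\tilde{\mathcal P}_\ell$. The sets $X_u$, $X$, $X_\ell$ of initial states for which $\tilde{\mathcal P}_u$, $\mathcal P$, $\tilde{\mathcal P}_\ell$ are feasible satisfy $X_u\subseteq X\subseteq X_\ell$.*

*(ii) If $F_s=0$, the three optimal values coincide.*

*(iii) If $(\boldsymbol u,\boldsymbol s)$ is feasible in $\mathcal P$ and $c(\boldsymbol u)\le\tilde{\mathcal P}_u^*<\infty$, then its least-squares residual satisfies $\mathbb E[\boldsymbol r^\top J\boldsymbol r]\le\tilde{\mathcal P}_u^*-\tilde{\mathcal P}_\ell^*$.*

*Proof.* For (i), apply the construction of Section 4 to $(Q\boldsymbol\eta,S\boldsymbol\xi)$. The given $Q$ is an exact fit, and the construction returns the given $S$. The inclusions follow from Propositions 3.1 and 4.1. For (ii), one may set $S$, $\mu$ and all $\Lambda_i$ to zero, so both programs minimize $f$ over $\{Q\in\mathcal U:FQG+F_\xi=0\}$. Part (iii) follows from (4.1) and $f(Q)\ge\tilde{\mathcal P}_\ell^*\ge0$. □

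**Remark 3.** The two proofs of Theorem 5.1 share Proposition 2.1. The other steps compare as follows.

| Step in [7] | Method in [7] | Here |
|---|---|---|
| Proposition 3.1 | Youla-type change of variables | Not needed |
| Lemma 3.4 | Strong conic duality | Definition of the dual cone |
| Proposition 4.1 | Min-max problem with affine dual policies | Not needed |
| Lemma 4.4 | Pseudo-inverses and three successive moment identities | Equation (4.2) |
| Lemma 4.5 | Lagrangian and Gâteaux differential in $\mathcal L^2$ | Equation (4.2) again |
| Lemma 4.6 | Moment cones and weak density of measures | $\lVert\mathbb E\boldsymbol z\rVert_p\le\mathbb E\lVert\boldsymbol z\rVert_p$ |

Some of the machinery in [7] has a second purpose, which is to relate the conic programs exactly to certain intermediate problems. Those equivalences are not part of Theorem 5.1, and we neither use nor reprove them. The suboptimality estimate does not need them either: by Proposition 3.1, the infimum of the cost over feasible policies $Q\boldsymbol\eta$ lies between $\mathcal P^*$ and $\tilde{\mathcal P}_u^*$.

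## 6 Examples

Both examples have $T=2$, a scalar state with $x_1=0$, and cost $\mathbb E[\boldsymbol x_2^2]$. We take $p=\infty$, $l=1$ and $W_1=I$. The controller observes a noise component $\boldsymbol y_1=\boldsymbol\eta_1=\boldsymbol a$, which is uniform on $[-1,1]$, and we write $Q=(q_0\ \ q_1)$.

### 6.1 Fully Observed Noise

Let $\boldsymbol\xi=(1,\boldsymbol a)$ and $\boldsymbol x_2=2\boldsymbol a-\boldsymbol u_1$, and require $|\boldsymbol u_1|\le1$. Assumption **A1** holds because $\boldsymbol\eta=\boldsymbol\xi$. Here $f(Q)=q_0^2+(2-q_1)^2/3$. The upper program imposes $|q_0|+|q_1|\le1$ and has value $1/3$. The lower program imposes $|q_0|+|q_1|/3\le1$ and has value $0$.

The optimal policy clips $2\boldsymbol a$ to $[-1,1]$ and costs $1/6$. Its least-squares fit is $\tfrac{11}{8}\boldsymbol a$, which violates the input constraint but is feasible in the lower program. Identity (4.1) reads $\tfrac16=\tfrac{25}{192}+\tfrac7{192}$.

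### 6.2 Partially Observed Noise

The statement of [7, Theorem 5.1] inherits **A1** from [7, Proposition 4.2] without repeating it. This example shows that the hypothesis cannot be dropped.

Let $\boldsymbol\xi=(1,\boldsymbol a,\boldsymbol b)$, where $(\boldsymbol a,\boldsymbol b)$ has density $\tfrac14(1+b\,\phi(a))$ on $[-1,1]^2$ and $\phi(a):=(3a^2-1)/2$. The support is the whole square, and

$$
M=\operatorname{diag}(1,\tfrac13,\tfrac13),\qquad \mathbb E[\boldsymbol b\mid\boldsymbol a]=\tfrac13\phi(\boldsymbol a),\qquad \mathbb E[\phi(\boldsymbol a)^2]=\tfrac15 .
$$

Let $\boldsymbol x_2=\boldsymbol b-\boldsymbol u_1$, and impose only the vacuous constraint $\boldsymbol s=1$. All assumptions of [7] other than **A1** hold. Since $f(Q)=\tfrac13+q_0^2+\tfrac13q_1^2$, both conic programs have value $\tfrac13$. However, the causal policy $\boldsymbol u_1=\phi(\boldsymbol a)/3$ costs $\tfrac13-\tfrac1{45}$.

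## 7 Conclusion

Under **A0** and **A1**, both bounds of [7] follow from explicit maps between feasible points. A feasible point of the upper program defines a feasible policy. The least-squares fit of a feasible policy is a feasible point of the lower program, and fitting reduces the cost by exactly $\mathbb E[\boldsymbol r^\top J\boldsymbol r]$. Assumption **A1** is used once, to show that a residual orthogonal to the purified observations seen so far is orthogonal to all of the noise.

## A Appendix

### Matrix Definitions

Let $\mathcal A_k^t:=A_{t-1}\cdots A_k$ for $k<t$, and $\mathcal A_t^t:=I$. Solving (2.1) gives (2.2), where for $t=1,\dots,T$

$$
(Bu)_t=\sum_{k=1}^{t-1}\mathcal A_{k+1}^tB_ku_k,\qquad
(C\xi)_t=\mathcal A_1^tx_1\xi_0+\sum_{k=1}^{t-1}\mathcal A_{k+1}^tC_k\xi_k .
$$

The output matrices are given by $(Dx)_0=0$ and $(E\xi)_0=\xi_0$, and by $(Dx)_t=D_tx_t$ and $(E\xi)_t=E_t\xi_t$ for $t=1,\dots,T-1$.

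### Proof of Proposition 2.1

Suppose that $\boldsymbol u$ has either of the two measurability properties. It suffices to show that $\sigma(\boldsymbol y^t)=\sigma(\boldsymbol\eta^t)$ for all $t$. This holds for $t=0$, since $\boldsymbol y_0=\boldsymbol\eta_0=1$. If it holds for $t-1$, then $\boldsymbol u_1,\dots,\boldsymbol u_{t-1}$ are measurable with respect to this common σ-algebra. So is $\boldsymbol y_t-\boldsymbol\eta_t=D_t(B\boldsymbol u)_t$, which is a linear function of them. Adjoining $\boldsymbol y_t$ or adjoining $\boldsymbol\eta_t$ therefore produces the same σ-algebra. □
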